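\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,braket}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{result}[theorem]{Result}
\DeclareMathOperator{\blk}{blk}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\WC}{W_{\mathrm{C}}}
\newcommand{\WF}{W_{\mathrm{F}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}

\title{Multivariable quantum eigenvalue transformation by sampling:\\
a short proof of the contour-integral and Fourier complexity bounds}
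\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jiang and An bounded the cost of applying a function of $n$ commuting
block-encoded matrices to a quantum state, using contour integrals and Fourier
transforms. We give one short argument for both of their theorems. The integral
is written as the mean of a random circuit, and independent copies of this
circuit are averaged coherently. A variance identity then replaces the
quadrature estimates, and random signs replace the compression gadget. The query
bounds are kept or improved, the Lipschitz, curvature and moment hypotheses are
not needed, and one index register does the work of $n$. The same random circuits
estimate observables with at most four additional qubits, for every $n$.
\end{abstract}

\tableofcontents

\section{Introduction}

Many tasks in numerical linear algebra amount to applying a matrix function to a
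vector. On a quantum computer, quantum singular value transformation
(QSVT)~\cite{GSLW19} handles functions of the singular values of one matrix.
Functions of a non-normal matrix, or of several matrices, need something more.
A common approach is to express the function as an integral of resolvents or
exponentials and to evaluate the integral by a linear combination of unitaries
(LCU)~\cite{CW12}.

Jiang and An~\cite{JA26} carried this out for $n$ commuting matrices. They
replace the integral by a Riemann sum on an $n$-dimensional grid and bound the
error through the variation of the integrand. They then multiply the $n$ factors
with a compression gadget and add the terms by a weighted LCU. The contour and
Fourier cases each have their own error analysis.

In this work we prove their bounds without a grid. The problem concerns one input
vector, and the mean of $S$ independent random vectors in the unit ball has
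variance at most $1/S$. This holds whatever the number of random parameters, and
however roughly the vectors depend on them. We therefore draw the integration
nodes at random. Since extra random parameters cost nothing, we also multiply
block-encodings by inserting random signs between them. The algorithm runs $S$
such random circuits in uniform superposition, with the queries of only one.

\subsection{Problem statement}

Let $\bA=(A_1,\dots,A_n)$ be commuting $m\times m$ matrices. For a unitary $V$ on
$b$ ancilla qubits and the system, write
\[
\blk V=(\bra{0^b}\otimes I)\,V\,(\ket{0^b}\otimes I).
\]
We are given oracles $U_{A_j}$ with $a$ ancilla qubits and
$\blk U_{A_j}=A_j/\alpha_j$, and an oracle $U_\psi$ with
$U_\psi\ket0=\ket\psi$. Put $F=f(\bA)$ and $\nu=\|F\ket\psi\|$. The following are
the two problems of~\cite[Definitions 2 and 3]{JA26}.

\begin{definition}[State problem]\label{def:state}
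Given $0<\epsilon\le1/2$ and $\nu>0$, output with probability at least $1/2$ a
state within distance $\epsilon$ of $F\ket\psi/\nu$.
\end{definition}

\begin{definition}[Estimation problem]\label{def:est}
Given an observable $O$, $\epsilon>0$ and $\delta\in(0,1)$, output with
probability at least $1-\delta$ a number within $\epsilon$ of
$\bra\psi F^\dagger OF\ket\psi$.
\end{definition}

The cost model is that of~\cite{JA26}. We count ancilla qubits and queries, where
a query may be inverted or controlled. Gates that do not depend on the oracles
are free. The function $f$ is known, and $\nu$ (or $\|F\|$ in the estimation
problem) may be used to set precision parameters. All implied constants below are
absolute.

\subsection{Main results}

\subsubsection{Contour integral algorithm}

Let $\Gamma_j$ be a contour of length $l_j$ around the spectrum of $A_j$, on
which $|z|\le R_j$ and $\|(zI-A_j)^{-1}\|\le\gamma_j$. Let $B$ be the maximum of
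$|f|$ on $\prod_j\Gamma_j$, and set
\begin{equation}\label{eq:WC}
\WC=B\prod_{j=1}^n\frac{2\gamma_jl_j}{3\pi},\qquad
\Lambda=\frac{B\prod_{j=1}^n\gamma_jl_j}{\nu\epsilon}.
\end{equation}

\begin{result}[Informal version of Theorem~\ref{thm:contour}]
The state problem can be solved with
$\cO(\WC\nu^{-1}\gamma_j(\alpha_j+R_j)\log\Lambda)$ queries to $U_{A_j}$,
$\cO(\WC/\nu)$ queries to $U_\psi$, and $a+5+2\log_2\Lambda$ ancilla qubits.
\end{result}

This gives the main theorem of Jiang and An~\cite[Theorem 12]{JA26}. Their query
bounds have an extra factor $\prod_j(1+R_j/\alpha_j)$. Their ancilla bound has
$n$ logarithmic terms where ours has one, and it involves the Lipschitz constant
of $f$ and the curvature of the contours. Section~\ref{sec:contour-cost} compares
the two statements, including a factor $l_j$ that their ancilla bound absorbs
into the $\cO$.

\subsubsection{Fourier transform algorithm}

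For Hermitian matrices $H_j$ and $f\in H^s(\mathbb R^n)$, set
\begin{equation}\label{eq:WF}
\WF=\frac{\|f\|_{H^s}}{(2\pi)^{n/2}}
\left(\pi^{n/2}\frac{\Gamma(s-n/2)}{\Gamma(s)}\right)^{1/2}.
\end{equation}

\begin{result}[Informal version of Theorem~\ref{thm:fourier}]
The state problem can be solved within the query bounds
of~\cite[Theorem 18]{JA26} and with $a+10+2\log_2(\WF/(\nu\epsilon))$ ancilla
qubits. Their assumption $f,x_jf\in L^1$ is not needed.
\end{result}

For the estimation problem, Theorems~\ref{thm:contour-est}
and~\ref{thm:fourier-est} recover~\cite[Theorems 14 and 19]{JA26}. They lower the
ancilla count from $a+\log n+4$ to $a+3$ and $a+4$, respectively.

\subsection{Related works}

The closest work is~\cite{JA26}, which builds on the one-variable contour
algorithms of~\cite{TOSU22,JA26a}. We keep its two integral representations and
its use of QSVT for a single resolvent or exponential. We use none of its lemmas.
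Lemma~\ref{lem:sample} below takes the place of its discretization estimates
(Proposition 11 and Lemma 17 there) and of its weighted LCU, and
Lemma~\ref{lem:signs} takes the place of its compression gadget.

Approximating a mean in Hilbert space by an empirical mean is Maurey's
argument~\cite{Pis81}, which Barron~\cite{Bar93} applied to Fourier integrals in
high dimension. Lu, Li, Liu and Liu~\cite{LLLL25} use the same mean-square bound,
for a fixed input vector, to discretize the one-dimensional integral in a linear
combination of Hamiltonian simulations. Sampling LCU terms to estimate
observables appears in~\cite{Cha24,WMB24}, and our Lemma~\ref{lem:est} is
Chakraborty's test~\cite{Cha24}. The compression gadget is due to Low and
Wiebe~\cite{LW18}; see also~\cite{FLT23}. Vasconcelos and Gily\'en~\cite{VG25}
show that its counter has optimal size for exact products, and they shorten it
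for approximate products of factors close to the identity. The identity behind
our random signs is the familiar dephasing average. Our contribution is to let
one sample perform both the integration and the multiplication.

Multivariable polynomials have also been studied directly, for commuting
Hermitian matrices in~\cite{BSS23,WZDCG26} and through multivariate quantum
signal processing in~\cite{Low26,JWYZ26}. We do not rely on these constructions.

\subsection{Discussions}

Our circuit approximates $F$ on the given state, which is what
Definition~\ref{def:state} asks for. An approximation in operator norm follows
from the same proof with the Frobenius norm, at the price of
$\lceil\log_2m\rceil$ more qubits.

Neither the theorems of~\cite{JA26} nor ours bound the number of elementary gates
or the classical preprocessing. A direct compilation of our circuit reads a table
of $S=\cO(W^2/(\nu\epsilon)^2)$ samples, where $W$ is at most $\WC$ or $\WF$. The
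proof uses only pairwise independence of the samples, so it may be possible to
generate them more cheaply. We do not pursue this.

\subsection{Organization}

Section~\ref{sec:prelim} states the standard subroutines and proves three short
lemmas. Sections~\ref{sec:contour} and~\ref{sec:fourier} apply them to the two
integrals, and Section~\ref{sec:app} treats matrix polynomials.
Appendix~\ref{app} checks our Fourier ancilla count against the explicit count
in~\cite{JA26}. The contour theorem uses only
Sections~\ref{sec:tools}--\ref{sec:signs} and
\ref{sec:contour-alg}--\ref{sec:contour-cost}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Amplitude amplification and QSVT}\label{sec:tools}

We quote two standard results, both also used in~\cite{JA26}.

\begin{lemma}[Amplitude amplification {\cite[Theorem 3]{BHMT02}}]\label{lem:aa}
Let a circuit $U$ prepare a state whose component with all ancillas zero is the
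vector $v$, and let $0<p\le1$. There is a procedure with $\cO(1/p)$ uses of
$U^{\pm1}$ and no further qubits that either outputs $v/\|v\|$ or reports
failure. If $\|v\|\ge p$, it succeeds with probability at least $3/4$.
\end{lemma}

This is the search procedure of~\cite{BHMT02}, stopped after a constant multiple
of $1/p$ steps, with only the ancillas measured. For the second result, put
\[
\cQ(\tau,\eta)=\tau+\frac{\log(1/\eta)}{\log(e+\log(1/\eta)/\tau)}.
\]

\begin{lemma}[QSVT {\cite[Corollaries 18, 69 and 60]{GSLW19}}]\label{lem:qsvt}
Let $U$ have $b$ ancilla qubits, let $X=\blk U$, and let $0<\eta<1/2$.
\begin{enumerate}
\item[(a)] If $0<\delta\le1/2$ and $\|X^{-1}\|\le1/\delta$, there is a circuit
$V$ with $b+1$ ancillas and $\cO(\delta^{-1}\log(1/\eta))$ uses of $U^{\pm1}$
such that $\|\blk V-\frac34\delta X^{-1}\|\le\eta$.
\item[(b)] If $X$ is Hermitian and $\tau>0$, there is a circuit $V$ with $b+2$
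ancillas and $\cO(\cQ(\tau,\eta))$ possibly controlled uses of $U^{\pm1}$ such
that $\|\blk V-e^{\ii\tau X}\|\le\eta$.
\end{enumerate}
Apart from the uses of $U$, these circuits depend only on $b$, $\eta$, and
$\delta$ or $\tau$.
\end{lemma}

\subsection{Sampled LCU}

Call a family of circuits \emph{aligned} if its members make the same oracle
calls in the same order, and differ only in the free gates between the calls. For
aligned $V_1,\dots,V_S$, the circuit $\sum_\sigma\ket\sigma\!\bra\sigma\otimes V_\sigma$
costs the queries of a single member: control the free gates on $\sigma$ and
share the oracle calls. A \emph{random circuit} is a member of an aligned family,
drawn from a known distribution.

\begin{lemma}[Sampled LCU]\label{lem:sample}
Let $W>0$, and let $V$ be a random circuit with $b$ ancillas such that
$\|F-W\,\E\blk V\|\le\nu\epsilon/4$. Then the state problem can be solved with
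$\cO(W/\nu)$ times the queries of $V$, $\cO(W/\nu)$ queries to $U_\psi$, and
$b+r$ ancillas, where $r=\lceil2\log_2(8W/(\nu\epsilon))\rceil$.
\end{lemma}

\begin{proof}
Draw $S=2^r$ independent copies $V_\sigma$ of $V$, once and for all. Put
$v_\sigma=(\blk V_\sigma)\ket\psi$ and $w=\frac WS\sum_\sigma v_\sigma$. The
$v_\sigma$ are independent and have norm at most $1$, so
\begin{equation}\label{eq:var}
\E\big\|w-F\ket\psi\big\|^2
=\big\|\E w-F\ket\psi\big\|^2+\frac{W^2}{S^2}\sum_\sigma\E\|v_\sigma-\E v_\sigma\|^2
\le\frac{\nu^2\epsilon^2}{16}+\frac{W^2}{S}\le\frac{5\nu^2\epsilon^2}{64}.
\end{equation}
By Markov's inequality, $\|w-F\ket\psi\|\le\nu\epsilon/2$ with probability at
least $11/16$. In that case $\|w\|\ge\nu/2$ and
\begin{equation}\label{eq:norm}
\left\|\frac w{\|w\|}-\frac{F\ket\psi}{\nu}\right\|
\le\frac{2\|w-F\ket\psi\|}{\nu}\le\epsilon.
\end{equation}
Prepare $\ket\psi$, and apply $\sum_\sigma\ket\sigma\!\bra\sigma\otimes V_\sigma$
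between two layers of Hadamard gates on the $r$ index qubits. The component with
all ancillas zero is $w/W$. Lemma~\ref{lem:aa} with $p=\nu/(2W)$ completes the
algorithm, with overall success probability at least
$\frac{11}{16}\cdot\frac34>\frac12$.
\end{proof}

An unlucky sample is not flagged, but it does little harm. By~\eqref{eq:var} and
the first inequality in~\eqref{eq:norm}, the mean squared error conditioned on
reported success is at most $5\epsilon^2/8$. So the flagged output, viewed as a
mixed state, is also within trace distance $\epsilon$ of the target.

\subsection{Products by random signs}\label{sec:signs}

\begin{lemma}[Integrals of products]\label{lem:signs}
Let $g\in L^1(D)$ with $W=\int_D|g|>0$. For each $j=1,\dots,n$, let
$\{V_j(x)\}_{x\in D}$ be an aligned family with $b$ ancillas, and let $T_j(x)$ be
matrices with $\|T_j(x)\|\le1$ and $\|\blk V_j(x)-T_j(x)\|\le\eta$, all
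measurable in $x$. Then there is a random circuit $V$ with $b$ ancillas that runs
one member of each family and satisfies
\[
\left\|\int_Dg(x)\,T_1(x)\cdots T_n(x)\dd x-W\,\E\blk V\right\|\le nW\eta.
\]
\end{lemma}

\begin{proof}
Let $\Pi=\ket{0^b}\!\bra{0^b}\otimes I$. Draw $x$ with density $|g|/W$. Draw
independent uniform signs $\omega_1,\dots,\omega_{n-1}$, and let
$Z_j=\Pi+\omega_j(I-\Pi)$. Each $Z_j$ is unitary and has mean $\Pi$. Take
\[
V=\frac{g(x)}{|g(x)|}\,V_1(x)\,Z_1\,V_2(x)\,Z_2\cdots Z_{n-1}\,V_n(x).
\]
Averaging over the signs turns each $Z_j$ into $\Pi$. Hence
$W\,\E\blk V=\int_Dg(x)\blk V_1(x)\cdots\blk V_n(x)\dd x$. All factors are
contractions, so replacing them one at a time by the $T_j(x)$ changes the product
by at most $n\eta$.
\end{proof}

\subsection{Single-ancilla estimation}

The next lemma is needed only for the estimation problem. We assume
$\epsilon<\|O\|\|F\|^2$ in that problem, since otherwise $0$ is a valid answer.

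\begin{lemma}[after \cite{Cha24}]\label{lem:est}
Let $V$ be a random circuit with $b$ ancillas such that
$\|F-W\,\E\blk V\|\le\xi$, where $\xi=\epsilon/(6\|O\|\|F\|)$. Then the
estimation problem is solved by
$\lceil8\|O\|^2W^4\epsilon^{-2}\ln(2/\delta)\rceil$ runs, each with the queries
of $V$, one query to $U_\psi$, and $b+1$ ancillas.
\end{lemma}

\begin{proof}
Let $\widetilde F=W\,\E\blk V$. In each run, draw independent copies $V,V'$ and
prepare $2^{-1/2}(\ket0\otimes V+\ket1\otimes V')\ket{0^b}\ket\psi$. Measure
$(\ket0\!\bra1+\ket1\!\bra0)\otimes\ket{0^b}\!\bra{0^b}\otimes O$ and multiply
the outcome by $W^2$. The result has modulus at most $W^2\|O\|$ and mean
$\bra\psi\widetilde F^\dagger O\widetilde F\ket\psi$. Since $\xi\le\|F\|/6$, this
mean is within $\|O\|(2\|F\|+\xi)\xi\le\epsilon/2$ of the target. By Hoeffding's
inequality, the average of the runs is within $\epsilon/2$ of the mean with
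probability at least $1-\delta$.
\end{proof}

\section{Contour integral}\label{sec:contour}

Let $\Gamma_j$ be a positively oriented, piecewise $C^1$, simple closed curve
enclosing the spectrum of $A_j$, with $l_j,R_j,\gamma_j,B$ as
in~\eqref{eq:WC}. As in~\cite{JA26}, the function $f$ is holomorphic and
\begin{equation}\label{eq:cauchy}
f(\bA)=\frac1{(2\pi\ii)^n}\int_{\Gamma_1}\!\cdots\!\int_{\Gamma_n}
f(\boldsymbol z)\prod_{j=1}^n(z_jI-A_j)^{-1}\dd\boldsymbol z.
\end{equation}
Parametrize $\Gamma_j$ by arc length as $z_j(t)$, and let $D=\prod_j[0,l_j]$.
Then $f(\bA)=\int_Dg(\bt)\prod_jT_j(z_j(t_j))\dd\bt$, where
\[
T_j(z)=\frac{3}{4\gamma_j}(zI-A_j)^{-1},\qquad
g(\bt)=f\big(z_1(t_1),\dots,z_n(t_n)\big)\prod_{j=1}^n\frac{2\gamma_jz_j'(t_j)}{3\pi\ii}.
\]
The $T_j(z)$ are contractions. With $W=\int_D|g|$ we therefore have
\begin{equation}\label{eq:W}
\|f(\bA)\|\le W\le\WC\le\frac{B\prod_j\gamma_jl_j}{4n},
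\end{equation}
where the last step uses $(3\pi/2)^n\ge4n$.

\subsection{Quantum algorithm}\label{sec:contour-alg}

\begin{proposition}\label{prop:contour}
For $0<\xi\le\|f(\bA)\|/4$ there is a random circuit $V$ with $a+2$ ancillas and
$\cO(\gamma_j(\alpha_j+R_j)\log(nW/\xi))$ queries to $U_{A_j}$ such that
$\|f(\bA)-W\,\E\blk V\|\le\xi$.
\end{proposition}

\begin{proof}
Fix $j$ and $z\in\Gamma_j$, and put $\beta=2(\alpha_j+R_j)$, $p=z/\beta$ and
$q=-\alpha_j/\beta$. Since $|p|+|q|\le1/2$, there are real $\theta,\phi$ with
$\cos(\theta\mp\phi)=|p|\pm|q|$. Thus $\cos\theta\cos\phi=|p|$ and
$\sin\theta\sin\phi=|q|$. Prepare one extra qubit in the state
$e^{\ii\arg p}\cos\phi\ket0-\sin\phi\ket1$, apply $U_{A_j}$ controlled on it, and
undo a preparation of $\cos\theta\ket0+\sin\theta\ket1$. This circuit has block
\[
X=pI+qA_j/\alpha_j=(zI-A_j)/\beta.
\]
Let $\delta_j=1/(\beta\gamma_j)$. Then $\|X^{-1}\|\le1/\delta_j$, so
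$\delta_j\le\|X\|\le1/2$, and $\frac34\delta_jX^{-1}=T_j(z)$.
Lemma~\ref{lem:qsvt}(a) with $\eta=\xi/(nW)\le1/4$ gives a circuit $V_j(z)$ with
$a+2$ ancillas, the stated number of queries, and
$\|\blk V_j(z)-T_j(z)\|\le\eta$. Only one-qubit gates depend on $z$, so this
family is aligned. Apply Lemma~\ref{lem:signs}.
\end{proof}

\subsection{Complexity analysis}\label{sec:contour-cost}

\begin{theorem}[Complexity of the contour integral approach]\label{thm:contour}
In the setting of~\eqref{eq:cauchy}, the state problem can be solved with
\[
\cO\!\left(\frac{B\prod_{r=1}^n\frac{2\gamma_rl_r}{3\pi}}{\|f(\bA)\ket\psi\|}\,
\gamma_j(\alpha_j+R_j)\log\frac{B\prod_{r=1}^n\gamma_rl_r}{\|f(\bA)\ket\psi\|\,\epsilon}\right)
\]
queries to $U_{A_j}$, $\cO(\WC/\nu)$ queries to $U_\psi$, and at most
$a+5+2\log_2\Lambda$ ancilla qubits.
\end{theorem}

\begin{proof}
Take $\xi=\nu\epsilon/4$ in Proposition~\ref{prop:contour} and apply
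Lemma~\ref{lem:sample}. By~\eqref{eq:W} we have $W\le\WC$,
$nW/\xi\le\Lambda$ and $r\le3+2\log_2\Lambda$.
\end{proof}

\paragraph{Comparison with \cite[Theorem 12]{JA26}.}
The query bounds there are ours multiplied by $\prod_r(1+R_r/\alpha_r)\ge1$. In
our notation, the ancilla bound there is
\begin{equation}\label{eq:theirs}
\cO\Big(\sum_{j=1}^n\log\big(n(\gamma_j+K_{\Gamma_j}+L/B)\Lambda\big)\Big)+\log n+a+3,
\end{equation}
where $L$ is a Lipschitz constant of $f$ and $K_{\Gamma_j}$ bounds the curvature
of $\Gamma_j$. The number of nodes chosen in their proof has a further factor
$l_j$, which belongs inside the $j$th logarithm and is absorbed into the $\cO$.
It cannot be dropped uniformly. Scaling the matrices and contours by a large $t$,
and replacing $f$ by $f(\cdot/t)$, leaves the problem and $\Lambda$ unchanged but
makes the logarithms in~\eqref{eq:theirs} negative.

Now $\frac1{2\pi\ii}\int_{\Gamma_j}(zI-A_j)^{-1}\dd z=I$ gives
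$l_j\gamma_j\ge2\pi$, and~\eqref{eq:W} gives $\Lambda\ge8$. With the factor $l_j$
shown, each of their $n$ summands is therefore at least $\log\Lambda$, and our
bound implies theirs. It also implies~\eqref{eq:theirs} as printed whenever all
$l_j\le2\pi n\sqrt\Lambda$, in particular for any fixed contours and small
$\epsilon$.

\subsection{Ancilla-efficient algorithm}

Proposition~\ref{prop:contour} with $\xi=\epsilon/(6\|O\|\|f(\bA)\|)$,
Lemma~\ref{lem:est} and~\eqref{eq:W} give the following.

\begin{theorem}\label{thm:contour-est}
In the setting of~\eqref{eq:cauchy}, the estimation problem can be solved with
$\cO(\|O\|^2\WC^4\epsilon^{-2}\ln(2/\delta))$ runs. Each run uses
\[
\cO\!\left(\gamma_j(\alpha_j+R_j)\log\frac{\|O\|\|f(\bA)\|B\prod_r\gamma_rl_r}{\epsilon}\right)
\]
queries to $U_{A_j}$, one query to $U_\psi$, and $a+3$ ancilla qubits.
\end{theorem}

\section{Fourier transform}\label{sec:fourier}

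Let $\bH=(H_1,\dots,H_n)$ be commuting Hermitian matrices. Let
$f\in H^s(\mathbb R^n)$ with $s>k+n/2$ for an integer $k\ge1$, and take its
continuous representative. We use the unitary Fourier transform $\widehat f$ and
the norm $\|f\|_{H^s}^2=\int(1+|\bl|^2)^s|\widehat f|^2$. Put
\[
g=(2\pi)^{-n/2}\widehat f,\qquad
m_k=\sum_{j=1}^n\|\lambda_j^kg\|_{L^1}
=(2\pi)^{-n/2}\sum_{j=1}^n\big\|(\partial_j^kf)^\wedge\big\|_{L^1}.
\]
Since $\int(1+|\bl|^2)^{-s}\dd\bl=\pi^{n/2}\Gamma(s-n/2)/\Gamma(s)$, the
Cauchy--Schwarz inequality gives $\|g\|_{L^1}\le\WF$. In the same way,
$m_k<\infty$. Fourier inversion on a common eigenbasis of the $H_j$ gives
\begin{equation}\label{eq:fourier}
f(\bH)=\int_{\mathbb R^n}g(\bl)\prod_{j=1}^ne^{\ii\lambda_jH_j}\dd\bl,
\end{equation}
and in particular $\|f(\bH)\|\le\WF$.

\subsection{Quantum algorithm}

\begin{proposition}\label{prop:fourier}
Let $0<\xi\le\|f(\bH)\|/4$ and $M\ge(2m_k/\xi)^{1/k}$. Put $D=[-M,M]^n$ and
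$W=\int_D|g|$, and let $0<\eta\le\xi/(2nW)$. There is a random circuit $V$ with
$a+3$ ancillas and $\cO(\cQ(\alpha_jM,\eta))$ queries to $U_{H_j}$ such that
$\|f(\bH)-W\,\E\blk V\|\le\xi$.
\end{proposition}

\begin{proof}
Outside $D$ we have $\sum_j|\lambda_j|^k\ge M^k$, so
\begin{equation}\label{eq:tail}
\int_{\mathbb R^n\setminus D}|g|\le m_k/M^k\le\xi/2.
\end{equation}
In particular $W\ge\frac78\|f(\bH)\|$ and $\eta\le1/7$. For $|\lambda|\le M$, the
tensor product of $U_{H_j}$ with a one-qubit rotation whose top-left entry is
$\lambda/M$ has block $\lambda H_j/(\alpha_jM)$. Lemma~\ref{lem:qsvt}(b) with
$\tau=\alpha_jM$ turns it into an aligned family $V_j(\lambda)$ with $a+3$
ancillas and $\|\blk V_j(\lambda)-e^{\ii\lambda H_j}\|\le\eta$. Apply
Lemma~\ref{lem:signs} to the part of~\eqref{eq:fourier} over $D$. The total error
is at most $\xi/2+nW\eta\le\xi$.
\end{proof}

\subsection{Complexity analysis}

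\begin{theorem}[Complexity of the Fourier transform approach]\label{thm:fourier}
In the setting of~\eqref{eq:fourier}, let
\[
M\ge\Big(\frac{8m_k}{\nu\epsilon}\Big)^{1/k},\qquad
\epsilon'=\frac{\nu\epsilon}{2n\WF},\qquad
W=\int_{[-M,M]^n}|g|\le\WF.
\]
The state problem can be solved with $\cO(\cQ(\alpha_jM,\epsilon')\,W/\nu)$
queries to $U_{H_j}$, $\cO(W/\nu)$ queries to $U_\psi$, and
$a+3+\lceil2\log_2(8W/(\nu\epsilon))\rceil$ ancilla qubits.
\end{theorem}

\begin{proof}
Take $\xi=\nu\epsilon/4$ and $\eta=\epsilon'/4$ in
Proposition~\ref{prop:fourier} and apply Lemma~\ref{lem:sample}. Since
$\epsilon'\le1/4$, we have $\cQ(\tau,\epsilon'/4)\le2\cQ(\tau,\epsilon')$.
\end{proof}

The parameters $M$ and $\epsilon'$ are those of~\cite[Theorem 18]{JA26}, and the
query bounds there are ours with $W$ replaced by $\WF$. That theorem also assumes
$f,x_jf\in L^1$, and it uses $n\log N+\log n+a+4$ ancillas for a grid size $N$.
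Appendix~\ref{app} shows that this explicit count is met as well.

\subsection{Ancilla-efficient algorithm}

Proposition~\ref{prop:fourier} and Lemma~\ref{lem:est} give the following.

\begin{theorem}\label{thm:fourier-est}
Let $\xi=\epsilon/(6\|O\|\|f(\bH)\|)$, and take $M,W,\eta$ as in
Proposition~\ref{prop:fourier}. The estimation problem can be solved with
$\cO(\|O\|^2\WF^4\epsilon^{-2}\ln(2/\delta))$ runs. Each run uses
$\cO(\cQ(\alpha_jM,\eta))$ queries to $U_{H_j}$, one query to $U_\psi$, and $a+4$
ancilla qubits.
\end{theorem}

\section{Application to matrix polynomials}\label{sec:app}

Let $f$ be a polynomial, and suppose that the $A_j$ are diagonalized by a common
matrix of condition number $\kappa$. Take $\Gamma_j$ to be the circle
$|z|=\rho(A_j)+\alpha_j$, where $\rho$ is the spectral radius. Then
$R_j\le2\alpha_j$, and we may take $\gamma_j=\kappa/\alpha_j$. Hence
$\WC\le B(8\kappa/3)^n$ and $\Lambda\le B(4\pi\kappa)^n/(\nu\epsilon)$.
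Theorem~\ref{thm:contour} gives
\[
\cO\!\left(\frac{(8/3)^nB\kappa^{n+1}}{\nu}\log\frac{B(4\pi\kappa)^n}{\nu\epsilon}\right)
\]
queries to each $U_{A_j}$. This recovers the polynomial bound
of~\cite[Section 5.1]{JA26}, with at most
$a+5+2\log_2(B(4\pi\kappa)^n/(\nu\epsilon))$ ancillas. For Hermitian matrices one
can instead follow~\cite[Section 5.2]{JA26}: multiply $f$ by a smooth cutoff
equal to $1$ on the joint spectrum, and apply Theorem~\ref{thm:fourier}.

\appendix
\section{The explicit ancilla count for the Fourier transform}\label{app}

Keep the notation of Theorem~\ref{thm:fourier}. As in~\cite[Theorem 18]{JA26},
assume also that $f,x_jf\in L^1$ and
\begin{equation}\label{eq:N}
N\ge\frac{(2M)^{n+1}}{(2\pi)^n}
\Big(\|f\|_{L^1}\sum_j\|H_j\|+\sum_j\|x_jf\|_{L^1}\Big)\frac8{\nu\epsilon}.
\end{equation}
We show that $n\log_2N+a+4$ ancillas suffice, with the same query bounds.

\paragraph{The case $n\ge2$.}
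Differentiating the Fourier integral gives
$|\partial_jg|\le(2\pi)^{-n}\|x_jf\|_{L^1}$, so
\[
|g(\bl)|\le|g(\bl+2M\boldsymbol e_j)|+2M(2\pi)^{-n}\|x_jf\|_{L^1}.
\]
Integrate over $D$. The translate $D+2M\boldsymbol e_j$ meets $D$ in a null set,
so by~\eqref{eq:tail} the first term on the right contributes at most
$\nu\epsilon/8$. Summing over $j$ and using~\eqref{eq:N} gives $N\ge n(y-1)$,
where $y=8W/(\nu\epsilon)$. Since $W\ge7\nu/8$, we have $y\ge14$, and so
$N\ge y$. Theorem~\ref{thm:fourier} therefore uses
$a+3+\lceil2\log_2y\rceil\le a+4+n\log_2N$ ancillas.

\paragraph{The case $n=1$.}
Here sampling can cost up to twice as many index qubits as a grid, so we round
$\lambda$ instead. Split $[-M,M]$ into $2^{\lceil\log_2N\rceil}$ equal intervals
$I_\sigma$ with midpoints $\lambda_\sigma$, and let $c_\sigma=\int_{I_\sigma}g$.
Then $\|c\|_1\le W\le2M\|f\|_{L^1}/(2\pi)$. By~\eqref{eq:N}, moving each
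$\lambda$ to its midpoint in $e^{\ii\lambda H_1}$ changes the integral over $D$
by at most $W\|H_1\|M/N\le\nu\epsilon/16$. The tail and the simulation error each
add at most $\nu\epsilon/8$. With $V_1(\lambda)$ as in
Proposition~\ref{prop:fourier}, the vector
$w=\sum_\sigma c_\sigma\blk V_1(\lambda_\sigma)\ket\psi$ is thus within
$\nu\epsilon/2$ of $f(H_1)\ket\psi$.

In the circuit of Lemma~\ref{lem:sample}, take
$V_\sigma=e^{\ii\arg c_\sigma}V_1(\lambda_\sigma)$. Replace the two Hadamard
layers by a preparation of $\sum_\sigma\sqrt{|c_\sigma|/\|c\|_1}\ket\sigma$ and
its inverse. The component with all ancillas zero is $w/\|c\|_1$, which has norm
at least $\nu/(2W)$. Equation~\eqref{eq:norm} and Lemma~\ref{lem:aa} finish the
proof, with $a+3+\lceil\log_2N\rceil$ ancillas.

\end{document}
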